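# The optimal mean regularity of implicit functions defined by "split" feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a dual regularity condition and with Lipschitz data, the solution map of a parameterized "split" feasibility problem has the Aubin property. This paper determines how regularly a single solution can then be chosen, when there are finitely many parameters and the unknown lies in a Hilbert space. For every $q<\infty$ there is a continuous selection whose oscillation at scale $t$ has $L^q$ norm of order $t(\log 1/t)^{1/4}$, with a constant independent of the space. The exponent $1/4$ is optimal already for two parameters, both in $L^1$ and almost everywhere. The result fails for $q=\infty$: with three parameters, the uniform exponent is at least $1/3$. These statements are proved for general Lipschitz multifunctions with closed convex values.

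## 1 Introduction

Let $\mathbb X$ be a real Hilbert space and $\mathbb Y$ a real Banach space. Data $A:\mathbb R^m\times\mathbb X\to\mathbb Y$, $C:\mathbb R^m\rightrightarrows\mathbb X$ and $Q:\mathbb R^m\rightrightarrows\mathbb Y$ define the problems
$$\text{find } x\in C(p):\ A(p,x)\in Q(p), \tag{SFP$_p$}$$
a parameterized form of the problem of Censor and Elfving [5]. The solution set is denoted by $\Sigma(p)$.

Uderzo [18, 19] gave conditions for the Aubin property of $\Sigma$ and estimated its contingent derivative. These are implicit *multifunction* theorems. The classical implicit function theorem gives more, namely a single solution $f(p)\in\Sigma(p)$ that inherits the regularity of the data. The question studied here is how much of this conclusion survives. The following example shows its scope.

**Example 1.1.** Let $F:\mathbb R^m\rightrightarrows\mathbb X$ be Lipschitz, with nonempty closed convex values. For the unknown $(x,s)\in\mathbb X\times\mathbb R$, set
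$$C(p)=\{(x,s):\ s\ge \operatorname{dist}(x;F(p))\},\qquad Q(p)=\{0\},\qquad A(p,(x,s))=s .$$
The sets $C(p)$ have interior points, and $C$ has a Lipschitz selection through every point of its graph. The qualification condition of [18, 19] holds everywhere (Remark 5.2). Yet $\Sigma(p)=F(p)\times\{0\}$, so the question contains the selection problem for every such $F$.

For $m=1$, Moreau's sweeping process [14] gives a Lipschitz selection. For $\mathbb X=\mathbb R^N$, the Steiner point gives one with a constant of order $\sqrt N$, and no Lipschitz selector exists for all bounded closed convex sets in infinite dimension (see [3, 4, 15]). Dimension-free results are much weaker. They give continuous selections [13], calmness at one point [6] or on a dense set [12], and the Hölder exponent $1/2$ for the least-norm element [2]. Balashov and Repovš [4] obtain Lipschitz approximate selections.

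The failure of Lipschitz selection in Hilbert space is attributed in [4] to Tsar'kov, and this bare fact is not claimed here as new. (The domain is reported there as an interval, where [14] does give a Lipschitz selection. I have not seen the original example.)

Regularity will be measured by the response to the worst perturbation of size $t$,
$$\operatorname{osc}_f(p,t)=\sup\{\|f(p')-f(p)\|:\ p'\in\operatorname{dom}f,\ |p'-p|\le t\}.$$
Its $L^q$ norms in $p$ are the averaged moduli of [16]. The main results are the following.

- Every Lipschitz $F$ as in Example 1.1 has, for each $q<\infty$, a continuous selection with $\|\operatorname{osc}_f(\cdot,t)\|_{L^q}=O(t(\log 1/t)^{1/4})$. The same rate holds at almost every $p$, up to an arbitrarily small power of $\log\log(1/t)$ (Theorem 3.4).
- For $m=2$ this rate cannot be improved, either in $L^1$ or on a set of positive measure (Theorem 4.3).
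- For $m=3$ no uniform rate $o(t(\log1/t)^{1/3})$ is valid (Theorem 4.4). Thus the average and worst-case problems have different answers.

Several ideas come from elsewhere. The upper bound averages a penalized sweeping process over random paths, and gains regularity by the velocity averaging argument of Golse, Lions, Perthame and Sentis [8]. The passage to $L^q$ uses Lipschitz truncation [1]. The lower bounds use the square summability of the deviations of a curve from straight lines, as in Jones [10]. Building a multifunction from selections along paths is related to the cores of Fefferman and Shvartsman [7].

Section 2 collects the tools. Section 3 constructs the selections, and Section 4 proves the lower bounds. Section 5 returns to $(\mathrm{SFP}_p)$.

## 2 Preliminaries

### 2.1 Basic notations and standing assumptions

Put $I=[0,1]^m$ and
$$\Lambda(t)=(\log(e/t))^{1/4},\qquad 0<t\le1 .$$
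Open and closed balls are written $\mathrm B(x;r)$ and $\mathrm B[x;r]$. The symbol $|\cdot|$ stands for the Euclidean norm or for Lebesgue measure. Derivatives $\nabla f$ carry the Hilbert–Schmidt norm. The constants $c>0$ may change from line to line and depend only on $m$. The constants $c_q$ may also depend on $q$.

A multifunction $F$ is called *$\kappa$-admissible* if its values are nonempty, closed and convex, and
$$\operatorname{dist}(x;F(p'))\le\kappa|p-p'|\qquad\text{whenever }x\in F(p).$$
The projection of $x$ onto $F(p)$ is then continuous in $(p,x)$. If $F$ is given on a cube, it is extended to $\mathbb R^m$ by composition with the nearest point map.

A map $f$ is an *$\varepsilon$-selection* if $\operatorname{dist}(f(p);F(p))\le\varepsilon$ for all $p$. By convexity, mollifying it at radius $t$ gives an $(\varepsilon+\kappa t)$-selection.

The Hardy–Littlewood maximal operator is denoted by $\mathcal M$. It is bounded on $L^q$ for $q>1$ [17]. For smooth $f:I\to\mathbb X$ and $g=\|\nabla f\|\mathbf 1_I$, one has [9]
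$$\|f(p)-f(p')\|\le c|p-p'|\,(\mathcal Mg(p)+\mathcal Mg(p')). \tag{1}$$
Kirszbraun's theorem [11] states that a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant.

For $(\mathrm{SFP}_p)$ it is always assumed that:

- $(a_1)$ $C$ and $Q$ have nonempty closed convex values;
- $(a_2)$ each $A(p,\cdot)$ is linear and bounded.

### 2.2 Truncation and gluing

The first lemma is a variant of a known intersection lemma [3, Chapter 9].

**Lemma 2.1.** Let $F$ have closed convex values, let $z\in\mathbb X$, and let $R\ge0$ be a $\rho$-Lipschitz function with $\operatorname{dist}(z;F(p))\le R(p)/2$. Put $G(p)=F(p)\cap\mathrm B[z;R(p)]$. If $\operatorname{dist}(x;F(p'))\le\kappa|p-p'|$ for all $x\in G(p)$, then $G$ is $(4\kappa+3\rho)$-admissible.

*Proof.* Let $x\in G(p)$ and $R'=R(p')$. Choose $y\in F(p')$ with $\|y-x\|\le\kappa|p-p'|$. Then $e=\|y-z\|-R'$ is at most $(\kappa+\rho)|p-p'|$. If $e\le0$, then $y\in G(p')$. Otherwise take $w\in F(p')$ with $\|w-z\|\le R'/2$. The point $y+\frac{e}{e+R'/2}(w-y)$ lies in $G(p')$, within distance $3e$ of $y$. ∎

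Let $\rho:I\to(0,1]$ be $\frac1{10}$-Lipschitz. The Whitney construction [17] gives finitely many balls $B_i=\mathrm B(p_i;r_i)$, with $p_i\in I$ and $r_i=\rho(p_i)$. Their overlap is at most $c$, and $r_i\le2r_j$ whenever $B_i\cap B_j\neq\varnothing$. It also gives a subordinate Lipschitz partition of unity $(\phi_i)$ on $I$, with $|\nabla\phi_i|\le c/r_i$.

If $f_i$ is a Lipschitz $\varepsilon$-selection on $B_i$ for each $i$, then $f=\sum\phi_if_i$ is a Lipschitz $\varepsilon$-selection on $I$. Since $\sum\nabla\phi_i=0$, almost everywhere
$$\|\nabla f(p)\|\le c\max_{i,j:\,p\in B_i\cap B_j}\frac{\|f_i(p)-f_j(p)\|}{r_i}+\max_{i:\,p\in B_i}\|\nabla f_i(p)\|. \tag{2}$$

### 2.3 Error bounds

Let $N_Q$ be the normal cone at $A(p,x)$ to the closed enlargement of $Q(p)$ of radius $\operatorname{dist}(A(p,x);Q(p))$. Define $N_C$ at $x$ in the same way.

The *dual regularity condition* (DRC) holds near $(\bar p,\bar x)\in\operatorname{gph}\Sigma$ if there is $\tau>0$ such that
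$$\|A(p,\cdot)^*y^*+x^*\|\ge\tau$$
for all $(p,x)\notin\operatorname{gph}\Sigma$ near $(\bar p,\bar x)$ and all $y^*\in N_Q$, $x^*\in N_C$ of norm at most one, normalized as follows: $\|y^*\|=1$ if $A(p,x)\notin Q(p)$, and $\|x^*\|=1$ otherwise.

**Theorem 2.2** ([18, Theorem 3.1]). Suppose that $C$ is lower semicontinuous at $(\bar p,\bar x)$, that $Q$ is so at $(\bar p,A(\bar p,\bar x))$, that $A(\cdot,\bar x)$ is continuous at $\bar p$, and that (DRC) holds. Then, for $(p,x)$ near $(\bar p,\bar x)$,
$$\operatorname{dist}(x;\Sigma(p))\le\tau^{-1}\big[\operatorname{dist}(x;C(p))+\operatorname{dist}(A(p,x);Q(p))\big].$$

## 3 Selections with optimal mean regularity

Let $\mathcal F$ be the class of $1$-admissible multifunctions on $I$ with values in the unit ball of $\mathbb X$. The main step is a mean-square estimate.

**Proposition 3.1 (Mean-square estimate).** For every $F\in\mathcal F$ and $\varepsilon\in(0,1]$ there is a smooth $\varepsilon$-selection $f$ with $\|\nabla f\|_{L^2(I)}\le c\Lambda(\varepsilon)$.

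*Proof.* Compose $F$ with $p\mapsto(\min\{1,\operatorname{dist}(p_i;2\pi\mathbb Z)\})_{i}$, so that it becomes $2\pi$-periodic. Fix $n\ge1$ and put $\lambda=2^n$. It suffices to find a smooth $c2^{-n}$-selection with $\|\nabla f\|_{L^2}^2\le c\sqrt n$.

*Step 1: random paths.* Let $W_s=(W^0_s,\dots,W^n_s)$ have independent $\mathbb R^m$-valued components. The component $W^0$ is a standard Gaussian vector, constant in time. For $k\ge1$, $W^k$ is the stationary Ornstein–Uhlenbeck process with covariance $e^{-2^k|s-s'|}\mathrm{Id}$. Put
$$Z_s=\int_0^s\Big(W^0_r+n^{-1/2}\sum_{k=1}^nW^k_r\Big)dr .$$
Then $(\mathbb E|Z_s|^2)^{1/2}\le s\sqrt{2m}$. Write $\mathbb E_w$ for expectation given $W_0=w$.

On bounded continuous $\mathbb X$-valued maps $u(p,w)$, periodic in $p$, consider the resolvents
$$R_au(p,w)=\int_0^\infty e^{-as}\,\mathbb E_w\,u(p+Z_s,W_s)\,ds,\qquad a>0 .$$
By the Markov property, $R_1=R_{\lambda+1}+\lambda R_{\lambda+1}R_1$.

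*Step 2: penalized sweeping.* Let $\Pi u(p,w)$ be the projection of $u(p,w)$ onto $F(p)$. The map $u\mapsto\lambda R_{\lambda+1}\Pi u$ is a contraction in the supremum norm. Let $u$ be its fixed point, and put $h=\lambda(\Pi u-u)$.

Both $u$ and $R_1h$ solve $u=R_{\lambda+1}h+\lambda R_{\lambda+1}u$, and this equation has only one bounded solution. Hence $u=R_1h$.

The vector $\frac{\lambda+1}{\lambda}u(p,w)$ is an average of points of the sets $F(p+Z_s)$, so its norm is at most one. By convexity,
$$\operatorname{dist}(u(p,w);F(p))\le d(w):=\frac1{\lambda+1}+(\lambda+1)\int_0^\infty e^{-(\lambda+1)s}\,\mathbb E_w|Z_s|\,ds .$$
Minkowski's inequality gives $(\mathbb E\,d(W_0)^2)^{1/2}\le c/\lambda$. Consequently $g(p)=\mathbb E\,u(p,W_0)$ is a continuous $c2^{-n}$-selection, and
$$\mathbb E\|h(p,W_0)\|^2\le c\qquad\text{for all }p. \tag{3}$$

*Step 3: averaging.* Take Fourier coefficients in $p$, in the complexification of $\mathbb X$. Reversing time on $[0,s]$ preserves the law of $W$ and the value of $Z_s$. Therefore
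$$\hat g(\xi)=\int_0^\infty e^{-s}\,\mathbb E\big[e^{i\xi\cdot Z_s}\hat h(\xi,W_s)\big]ds=\mathbb E\big[\mu_\xi(W_0)\,\hat h(\xi,W_0)\big],$$
where $\mu_\xi(w)=\int_0^\infty e^{-s}\,\mathbb E_we^{i\xi\cdot Z_s}ds$.

Given $W_0=w$, the variable $\xi\cdot Z_s$ is Gaussian. Its mean is $s\,\xi\cdot w^0$ plus a function of $(s,w^1,\dots,w^n)$. Its variance is $|\xi|^2\sigma^2(s)$, where
$$\sigma^2(s)=\frac1n\sum_{k=1}^n2^{1-k}\int_0^s(1-e^{-2^kr})^2dr .$$
For $s\in[2^{-n},1]$, a term with $2^ks\in[1,2]$ gives $\sigma^2(s)\ge cs^2/n$. For $s\ge1$, monotonicity gives $\sigma^2(s)\ge c/n$.

Let $\xi\ne0$, and fix $w^1,\dots,w^n$. Then $\mu_\xi$ is a Fourier transform in $s$, evaluated at $\xi\cdot w^0$. The variable $\xi\cdot W^0$ has density at most $1/|\xi|$. Plancherel's theorem in $s$ yields
$$\begin{aligned}\mathbb E|\mu_\xi(W_0)|^2&\le\frac c{|\xi|}\int_0^\infty e^{-2s-|\xi|^2\sigma^2(s)}ds\\&\le\frac c{|\xi|}\Big(2^{-n}+\frac{\sqrt n}{|\xi|}+e^{-c|\xi|^2/n}\Big)\le c\,\frac{\sqrt n+2^{-n}|\xi|}{|\xi|^2}.\end{aligned}$$

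Let $f$ be the mollification of $g$ at radius $2^{-n}$. It is a smooth $c2^{-n}$-selection, and $\|\hat f(\xi)\|^2\le c(1+2^{-n}|\xi|)^{-1}\|\hat g(\xi)\|^2$. By the Cauchy–Schwarz inequality, Parseval's identity and (3),
$$\sum_\xi|\xi|^2\|\hat f(\xi)\|^2\le c\sqrt n\sum_\xi\mathbb E\|\hat h(\xi,W_0)\|^2\le c\sqrt n .\qquad∎$$

The exponent comes from a balance. A path of bounded mean-square speed can turn by an angle $n^{-1/2}$ at each of $n$ scales. Averaging over its direction then costs the inverse square root of that angle.

For $2\le q<\infty$, define
$$E_q(\varepsilon)=\sup_{F\in\mathcal F}\ \inf\{\|\nabla f\|_{L^q(I)}:\ f\text{ is a Lipschitz $\varepsilon$-selection of }F\}.$$
Mollifying the least-norm selection shows that $E_q(\varepsilon)$ is finite.

**Lemma 3.2.** Let $F$ be $1$-admissible on $\mathbb R^m$, let $B=\mathrm B(p_0;r)$, and let $\operatorname{dist}(z;F(p_0))\le ar$. Put $b=8+2(a+\sqrt m)$. For every $\varepsilon\in(0,1]$ there is a Lipschitz $br\varepsilon$-selection $f$ on $B$ with
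$$\|f-z\|\le2br,\qquad\|\nabla f\|_{L^q(B)}\le b\,(2r)^{m/q}(E_q(\varepsilon)+1).$$

*Proof.* On the cube of side $2r$ centered at $p_0$, the multifunction $G=F\cap\mathrm B[z;2(a+\sqrt m)r]$ is $4$-admissible by Lemma 2.1. After this cube is rescaled to $I$, the multifunction $(G-z)/(br)$ belongs to $\mathcal F$. Apply the definition of $E_q(\varepsilon)$ and scale back. ∎

**Proposition 3.3 (Higher integrability).** For $2\le q<\infty$ and $\varepsilon\in(0,1]$, one has $E_q(\varepsilon)\le c_q\Lambda(\varepsilon)$.

*Proof.* Let $F\in\mathcal F$ and $\varepsilon'=\varepsilon/3$. Let $f_0$ be the $\varepsilon'$-selection given by Proposition 3.1. Fix a small $\eta>0$.

By the maximal theorem and (1), there is a closed set $G\subseteq I$ with $|I\setminus G|\le\eta$ on which $f_0$ is $L$-Lipschitz, where $L=c\eta^{-1/2}\Lambda(\varepsilon)$. The function $d=\operatorname{dist}(\cdot;G)$ is at most $c\eta^{1/m}$ on $I$.

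Use the cover of Section 2.2 with $\rho=\max\{d,\varepsilon'\}/10$. Let $z_i$ be the value of $f_0$ at a point of $G$ nearest to $p_i$. Then
$$\operatorname{dist}(z_i;F(p_i))\le20r_i,\qquad \|z_i-z_j\|\le cLr_i\quad\text{if }B_i\cap B_j\ne\varnothing .$$

If $d(p_i)\le\varepsilon'$, take $f_i\equiv z_i$. This is an $\varepsilon$-selection on $B_i$, because $21r_i\le\varepsilon$.

If $d(p_i)>\varepsilon'$, take $f_i$ from Lemma 3.2 with $a=20$. This is an $\varepsilon$-selection provided $\eta$ is so small that $br_i\le1$. The balls of this second kind miss $G$, so their radii satisfy $\sum r_i^m\le c\eta$.

By (2), the glued $\varepsilon$-selection satisfies
$$\|\nabla f\|_{L^q(I)}\le c(L+1)+c\eta^{1/q}(E_q(\varepsilon)+1).$$
Choose $\eta$, depending on $m$ and $q$, so that also $c\eta^{1/q}\le1/2$. Take the supremum over $F$ and absorb the finite quantity $E_q(\varepsilon)/2$. ∎

**Theorem 3.4 (Mean regularity of selections).** Let $F:I\rightrightarrows\mathbb X$ be $\kappa$-admissible and let $1\le q<\infty$. Then $F$ has a continuous selection $f$ such that:

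- (i) $\|\operatorname{osc}_f(\cdot,t)\|_{L^q(I)}\le c_q\,\kappa\,t\Lambda(t)$ for all $t\in(0,1/2]$;
- (ii) for almost every $p\in I$, $\operatorname{osc}_f(p,t)=O\big(t\Lambda(t)(\log\log1/t)^{2/q}\big)$ as $t\downarrow0$.

*Proof.* One may assume that $\kappa=1$ and $q\ge m+2$. Put $a=2\sqrt m$, $s=m+1$ and $\beta=1-m/s$. Let $\delta_j=2^{-K^j}$ for $j\ge0$, with $K\ge2$ to be chosen.

We construct Lipschitz $a\delta_j$-selections $f_j$, starting from a constant $f_0\in F(0)$. Given $f_j$, put
$$G_j=\big(\mathcal M(\|\nabla f_j\|^s\mathbf 1_I)\big)^{1/s},\qquad\text{so that}\qquad\|G_j\|_{L^q}\le c_q\|\nabla f_j\|_{L^q}.$$
Let $p\in I$ and $p',p''\in I\cap\mathrm B[p;2t]$, with $|p'-p''|\le\delta\le t\le1/2$. Morrey's inequality on a cube of side $\delta$ gives
$$\|f_j(p')-f_j(p'')\|\le c\,t\,(\delta/t)^\beta G_j(p). \tag{4}$$

Use the cover of Section 2.2 with $\rho\equiv\delta_j$. On each $B_i$, apply Lemma 3.2 with $z=f_j(p_i)$ and $\varepsilon=\delta_{j+1}/b$. Glue the resulting maps to obtain a $\delta_{j+1}$-selection $f_{j+1}$.

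At a point $p\in B_i\cap I$, the $i$-th map differs from $f_j(p)$ by at most $c\delta_j(1+G_j(p))$, by (4). Hence (2) and Proposition 3.3 give
$$\|\nabla f_{j+1}\|_{L^q}\le c_q\|\nabla f_j\|_{L^q}+c_qK^{(j+1)/4},$$
with $c_q$ independent of $K$. Fix $K$ with $K^{1/4}\ge2c_q$. By induction, $\|\nabla f_j\|_{L^q}\le c_qK^{j/4}$.

Morrey's inequality with exponent $q$ now gives $\sup\|f_{j+1}-f_j\|\le c_q\delta_j^{1-m/q}K^{j/4}$. So $f_j$ converges uniformly to a continuous selection $f$.

If $\delta_l\le t\le 1/2$, then (4) also gives
$$\sup_{I\cap\mathrm B[p;t]}\|f_{l+1}-f_l\|\le ct(\delta_l/t)^\beta(1+G_l(p)).$$
Let $j\ge1$ and $\delta_j\le t\le\delta_{j-1}$. Apply (4) to $f_j$ and sum the last bound over $l\ge j$. This yields
$$\operatorname{osc}_f(p,t)\le c\,tH_j(p),\qquad H_j=\sum_{l\ge j}(\delta_l/\delta_j)^\beta(1+G_l).$$
Since $\|H_j\|_{L^q(I)}\le c_qK^{j/4}\le c_q\Lambda(t)$, assertion (i) follows.

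Finally, $\sum_jj^{-2}K^{-jq/4}H_j^q$ is integrable on $I$. Thus $H_j(p)=O(K^{j/4}j^{2/q})$ for almost every $p$. As $j=O(\log\log1/t)$, this proves (ii). ∎

## 4 Optimality of the estimate

All constants in this section are absolute. Fix a large integer $n$ and an integer $1\le D\le n$. Put
$$\theta=1/D,\qquad J=3n,\qquad\ell_j=2^{-j}\ \ (0\le j\le J),\qquad r_k=\theta^24^{-k}\ \ (1\le k\le n),\qquad t_n=\ell_J .$$
Note that $t_n/r_n\le n^22^{-n}$.

Let $v_d=(\cos\frac{\pi d}D,\sin\frac{\pi d}D)$ for $1\le d\le D$. In the real Hilbert space $(\mathbb C^D)^n$, consider
$$\mathcal K=\Big\{x:\ \sum_d|x_{k,d}|\le r_k\ \text{ for all }k\Big\}.$$
For $p\in\mathbb R^2$, define the linear functionals
$$\chi_k(p,x)=\frac1{r_k}\operatorname{Re}\sum_dx_{k,d}\,e^{-iv_d\cdot p/r_k},\qquad\chi=\sum_k\chi_k .$$
On $\mathbb R^2\times\mathcal K$ one has $|\chi|\le n$. There $\chi$ is $(2/r_n)$-Lipschitz in $p$ and $(2\sqrt D/r_n)$-Lipschitz in $x$.

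Keeping $\chi$ large on a whole square forces a large gradient.

**Lemma 4.1.** If $S$ is a square of side $\ell$ and $g:S\to\mathcal K$ is Lipschitz, then
$$\frac1{|S|}\int_S\chi(p,g(p))\,dp\le\sqrt{nD}\,\Big(\frac1{|S|}\int_S\|\nabla g\|+\frac4\ell\Big).$$

*Proof.* Write $r_k^{-1}e^{-iv_d\cdot p/r_k}=i\,\partial_{v_d}e^{-iv_d\cdot p/r_k}$ and integrate by parts. Apply the Cauchy–Schwarz inequality to the $nD$ terms, using $\|g\|\le1$ on the boundary. ∎

Along a single path, however, $\chi$ can be kept large at bounded speed, without knowing the future of the path. The weights $U_k$ below are needed only for Theorem 4.4.

**Lemma 4.2 (Tracking along paths).** Let $\gamma:\mathbb R\to\mathbb R^2$ be $1$-Lipschitz. Let $U_k:\mathbb R\to[0,1]$, $1\le k\le n$, be measurable. Suppose that, for an absolute constant $c_0$, every dyadic interval $T$ of length $\ell_j$, $0\le j\le J$, satisfies
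$$\sum_{k:\,2k>j}\int_TU_k^2\le c_0D^2\ell_j. \tag{5}$$
Then there are a Lipschitz map $x:\mathbb R\to\mathcal K$ and functions $\varphi_j:\mathbb R\to[0,1]$, whose values at time $t$ depend only on $\gamma$ and $U$ up to time $t$, such that:

- (i) $\sum_kU_k^2\|\dot x_k\|^2\le c$ almost everywhere;
- (ii) $\chi_k(\gamma(t),x(t))\ge1-\varepsilon_k(t)$ for all $t$, where $\varepsilon_k\ge0$ and $\sum_k\varepsilon_k\le n/8$;
- (iii) on each dyadic interval of length $\ell_j$, $\varphi_j$ rises from $0$ to $1$ with slope at most $2/\ell_j$, and almost everywhere $\sum_{k:\,\dot\varphi_{2k}\neq0}\theta^2U_k^2\le c$.

*Proof.* *Step 1: deviation from straight lines.* For $a\in\mathbb Z$, put
$$\Delta_{j,a}=|\gamma((a+1)\ell_j)-2\gamma(a\ell_j)+\gamma((a-1)\ell_j)|,\qquad\delta_{j,a}=\sum_{i=2}^6\Delta_{j,a-i}.$$
Thus $\delta_{j,a}\le10\ell_j$, and $\delta_{j,a}$ involves only the times $(a-7)\ell_j,\dots,(a-1)\ell_j$.

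Let $a_j=a_j(t)=\lfloor t/\ell_j\rfloor$, and define
$$\beta_j(t)=\ell_j^{-1}\max_{|a-a_j|\le1}\delta_{j,a},\qquad w_j(t)=\beta_j(t)^2+\theta^2U_{j/2}(t)^2 .$$
The last term is present only when $j/2\in\{1,\dots,n\}$. These quantities are known at time $t$, and $w_j\le101$.

There is a constant $M$ such that every dyadic interval $T$ of length $\ell_j$ satisfies
$$\sum_{i>j}\int_Tw_i\le\tfrac12M\ell_j. \tag{6}$$
For the terms containing $U$, this is (5). For the others, observe that $\Delta_{i,a}=\ell_i^{1/2}\,|\int\dot\gamma\,h_{i,a}|$, where
$$h_{i,a}=\ell_i^{-1/2}\big(\mathbf 1_{[a\ell_i,(a+1)\ell_i]}-\mathbf 1_{[(a-1)\ell_i,a\ell_i]}\big).$$
Each $h_{i,a}$ is orthogonal to all but at most three functions of any level $i'$, and those inner products are at most $2\cdot2^{-|i-i'|/2}$. The Gram matrix therefore has bounded row sums, so the system satisfies Bessel's inequality. Apply that inequality to $\dot\gamma$ restricted to the $8\ell_j$-neighbourhood of $T$. This proves (6).

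*Step 2: priority to fine scales.* Call level $j$ *free* at time $t$ if $\sum_{i>j}w_i(t)\le M$. The free levels form an interval $\{j^\circ(t),\dots,J\}$, and
$$\sum_{j\ge j^\circ(t)}w_j(t)\le M+101. \tag{7}$$
By (6), level $j$ is free on at least half of each dyadic interval of length $\ell_j$. Define
$$\varphi_j(t)=\min\Big\{1,\ \frac2{\ell_j}\big|\{s\in[a_j\ell_j,t]:\ j\text{ is free at }s\}\big|\Big\}.$$
Then (iii) follows from (7).

*Step 3: the map $x$.* Let $L_{j,a}$ be the affine function that agrees with $\gamma$ at $(a-2)\ell_j$ and $(a-1)\ell_j$. By a fixed rule, choose $d=d(j,a)$ with $|v_d\cdot\dot L_{j,a}|\le2\theta$. Let $\pi_k^{j,a}\in\mathbb C^D$ have the single nonzero entry
$$r_k\exp\big(iv_d\cdot\gamma((a-1)\ell_j)/r_k\big)$$
in position $d$.

Let $\eta\in(0,1)$ be a constant, to be fixed in Step 4. Call $(j,a)$ *active for $k$* if
$$\theta\ell_j+\max\{\delta_{j,a},\delta_{j,a+1}\}\ge\eta r_k .$$
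This is known at time $a\ell_j$, and it always holds for $j=0$.

Starting from $x_k^{-1}=0$, define recursively
$$x_k^j=(1-\varphi_j)\,u_k^{j,a_j-1}+\varphi_j\,u_k^{j,a_j},\qquad u_k^{j,a}=\begin{cases}\pi_k^{j,a}&\text{if $(j,a)$ is active for }k,\\ x_k^{j-1}&\text{otherwise.}\end{cases}$$
Put $x_k=x_k^J$. These maps are continuous at the dyadic times, because $\varphi_j$ reaches $1$ in each interval. Hence $x$ is Lipschitz. It takes values in $\mathcal K$ and depends only on the past.

*Step 4: proof of (ii).* Fix $t$ and put $e_i=\theta\ell_i+\delta_{i,a_i}$. Let $a\in\{a_j-1,a_j\}$.

For $j<J$, the two interpolation times of $L_{j,a}$ are among $(a_{j+1}-7)\ell_{j+1},\dots,(a_{j+1}-1)\ell_{j+1}$. At these seven times, $\gamma$ differs from $L_{j+1,a_{j+1}}$ by at most $ce_{j+1}$. Therefore
$$|L_{j,a}(t)-L_{j+1,a_{j+1}}(t)|\le ce_{j+1}.$$
For $j=J$, one has $|\gamma(t)-L_{J,a}(t)|\le6\ell_J$. Summing over the levels gives, for every $j$ and with $d=d(j,a)$,
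$$\big|v_d\cdot\big(\gamma(t)-\gamma((a-1)\ell_j)\big)\big|\le|\gamma(t)-L_{j,a}(t)|+6\theta\ell_j\le c\Big(\ell_J+\sum_{i>j}e_i\Big). \tag{8}$$

Given $k$, let $j^*$ be the largest level with $e_{j^*}\ge\eta r_k$. Both $(j^*,a_{j^*}-1)$ and $(j^*,a_{j^*})$ are active for $k$. So $x_k(t)$ is a convex combination of vectors $\pi_k^{j,a}$ with $j\ge j^*$ and $a\in\{a_j-1,a_j\}$.

Since $\cos z\ge1-|z|$, inequality (8) gives $\chi_k(\gamma(t),x(t))\ge1-\varepsilon_k$, where
$$\varepsilon_k=\frac c{r_k}\Big(\ell_J+\sum_{i:\,e_i<\eta r_k}e_i\Big).$$
For each $i$, the sum of $e_i/r_k$ over those $k$ with $e_i<\eta r_k$ is at most $2\eta$. Thus $\sum_k\varepsilon_k\le c(t_n/r_n+\eta J)$. This is at most $n/8$ for a small absolute $\eta$ and all large $n$.

*Step 5: proof of (i).* Passing from $x_k^{j-1}$ to $x_k^j$ increases the speed by at most $4r_k/\ell_j$. There is no increase unless $j$ is free and $\ell_j(\theta+\beta_j)\ge\eta r_k$. Hence $\|\dot x_k\|\le4(P_k+P'_k)$, where
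$$P_k=\sum_{j\ge j^\circ:\ 2\ell_j\beta_j\ge\eta r_k}\frac{r_k}{\ell_j},\qquad P'_k=\sum_{j\ge j^\circ:\ 2\theta\ell_j\ge\eta r_k}\frac{r_k}{\ell_j}.$$
Each sum is at most twice its largest term. By (7),
$$\sum_kP_k^2\le4\sum_{j\ge j^\circ}\ell_j^{-2}\sum_{k:\ \eta r_k\le2\ell_j\beta_j}r_k^2\le c\sum_{j\ge j^\circ}\beta_j^2\le c .$$
Moreover $P'_k\le c\theta$, and $P'_k=0$ unless $2k\ge j^\circ-\log_2(2D/\eta)$. Using (7) again,
$$\sum_kU_k^2(P'_k)^2\le c\sum_{j\ge j^\circ}w_j+c\,\theta^2\log_2(2D/\eta)\le c .\qquad∎$$

In the next two theorems, $\psi:(0,1]\to[1,\infty)$ is a nonincreasing function.

**Theorem 4.3 (Optimality with two parameters).** Suppose that $\psi(t)=o(\Lambda(t))$ as $t\downarrow0$. There is a $1$-admissible $F:\mathbb R^2\rightrightarrows\ell_2$ such that, on every square $V$:

- (i) every continuous selection satisfies $\limsup_{t\downarrow0}\|\operatorname{osc}_f(\cdot,t)\|_{L^1(V)}/(t\psi(t))=\infty$;
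- (ii) every selection satisfies $\limsup_{t\downarrow0}\operatorname{osc}_f(p,t)/(t\psi(t))=\infty$ for almost every $p\in V$.

*Proof.* Apply Lemma 4.2 with $D=\lceil\sqrt n\rceil$ and $U_k\equiv1$. Denote by $x^\gamma$ the map obtained from the path $\gamma$, and put
$$F_n(p)=\operatorname{cl}\operatorname{conv}\{x^\gamma(t):\ \gamma\text{ is $1$-Lipschitz},\ t\in\mathbb R,\ \gamma(t)=p\}\subseteq\mathcal K .$$
A path that is at $p$ at time $t$ can be continued to $p'$ in time $|p-p'|$, without changing $x^\gamma(t)$. By Lemma 4.2(i), $F_n$ is therefore $\kappa_0$-admissible for an absolute $\kappa_0$. By Lemma 4.2(ii), $\chi\ge7n/8$ on its graph.

Choose $n_i\to\infty$ with $2^i\psi(t_{n_i})=o(n_i^{1/4})$. In the Hilbert sum of the corresponding spaces, set
$$F=\prod_{i\ge1}2^{-i}\kappa_0^{-1}F_{n_i}.$$
This multifunction is $1$-admissible. A selection $f$ of $F$ yields selections $f^{(i)}$ of $F_{n_i}$ with $\operatorname{osc}_{f^{(i)}}\le2^i\kappa_0\operatorname{osc}_f$. Write $n=n_i$, with $i$ large.

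(i) Let $S$ be the square concentric with $V$ and of half its side. Let $g$ be the mollification of $f^{(i)}$ at radius $t_n$. On $S$ one has
$$g\in\mathcal K,\qquad\chi(p,g(p))\ge\tfrac78n-2t_n/r_n\ge\tfrac12n,\qquad\|\nabla g(p)\|\le c\operatorname{osc}_{f^{(i)}}(p,t_n)/t_n .$$
Since $\sqrt{nD}\le2n^{3/4}$, Lemma 4.1 gives
$$\|\operatorname{osc}_f(\cdot,t_n)\|_{L^1(V)}\ge c\,|V|\,2^{-i}t_nn^{1/4}$$
for large $i$. This proves (i).

(ii) Suppose the assertion fails. Then there are $M_0,t_0>0$ and a set $E\subseteq V$ of positive outer measure such that $\operatorname{osc}_f(p,t)\le M_0t\psi(t)$ for $p\in E$ and $t\le t_0$. By the density theorem, there is a square $S\subseteq V$ of diameter at most $t_0$ with $|S\cap\operatorname{cl}E|\ge0.9\,|S|$.

On a maximal $t_n$-separated subset of $E\cap S$, the map $f^{(i)}$ is Lipschitz with constant
$$L=2^i\kappa_0M_0\psi(t_n)=o(n^{1/4}).$$
Extend it by Kirszbraun's theorem and project onto $\mathcal K$. This gives an $L$-Lipschitz map $g:S\to\mathcal K$.

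Each point $p$ of $\operatorname{int}S\cap\operatorname{cl}E$ lies within $t_n$ of the separated set. At such a point,
$$\chi(p,g(p))\ge\tfrac78n-2(1+\sqrt D\,L)\,t_n/r_n\ge\tfrac34n .$$
Elsewhere $\chi\ge-n$, so the mean of $\chi(p,g(p))$ over $S$ exceeds $n/2$. Lemma 4.1 gives $n^{1/4}\le c(L+|S|^{-1/2})$, which is false for large $i$. ∎

In particular, every selection of this $F$ is nondifferentiable almost everywhere. By adding dummy variables and using Fubini's theorem, both assertions extend to continuous selections for every $m>2$.

The next result shows that the restriction $q<\infty$ in Theorem 3.4 is necessary.

**Theorem 4.4 (A larger uniform loss with three parameters).** Suppose that $\psi(t)=o((\log1/t)^{1/3})$ as $t\downarrow0$. There is a $1$-admissible $F:\mathbb R^3\rightrightarrows\ell_2$ such that, on every cube $V$ centered at the origin, every continuous selection satisfies
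$$\limsup_{t\downarrow0}\ \frac{\sup_V\operatorname{osc}_f(\cdot,t)}{t\psi(t)}=\infty .$$

*Proof.* Take $n=D^3$, and write the parameter as $(p,y)\in\mathbb R^2\times\mathbb R$. Let $Z$ be the set of the $2^n$ points
$$y=\sum_k\tfrac12(1+\varsigma_k)\,r_k,\qquad\varsigma_k=\pm1 .$$
Extend the signs $\varsigma_k(y)$ to $\mathbb R$ by linear interpolation, keeping them constant outside $\operatorname{conv}Z$.

Two consecutive points of $Z$ whose signs first differ at index $j$ are at distance at least $2r_j/3$. Hence $\sum_kr_k|\varsigma_k'|\le4$.

*Step 1: motion along a path.* Let $(\gamma,y):\mathbb R\to\mathbb R^3$ be $1$-Lipschitz, and put $\sigma_k(t)=\varsigma_k(y(t))$. Then $\sum_kr_k|\dot\sigma_k|\le4$ almost everywhere. Recalling that $\ell_{2k}=D^2r_k$, define
$$U_k(t)=\min\Big\{1,\ \int_{-\infty}^te^{2-(t-s)/\ell_{2k}}\,|\dot\sigma_k(s)|\,ds\Big\}.$$
For a dyadic interval $T$ of length $\ell_j$,
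$$\sum_{2k>j}\int_TU_k\le e^2D^2\int_{\mathbb R}e^{-\operatorname{dist}(s;T)/\ell_j}\sum_kr_k|\dot\sigma_k(s)|\,ds\le cD^2\ell_j .$$
Thus (5) holds, and Lemma 4.2 provides $x$ and $\varphi_j$. With $a=\lfloor t/\ell_{2k}\rfloor$, put
$$z_k=U_kx_k,\qquad\alpha_k=Dr_k\big[(1-\varphi_{2k})\,\sigma_k((a-1)\ell_{2k})+\varphi_{2k}\,\sigma_k(a\ell_{2k})\big].$$
The pair $(\alpha,z)\in\mathbb R^n\times\mathcal K$ is Lipschitz in $t$, uniformly bounded, and depends only on the past.

The oscillation of $\sigma_k$ on $[t-2\ell_{2k},t]$ is at most $2U_k(t)$. Hence $|\dot\alpha_k|\le4\theta U_k$, and $\dot\alpha_k=0$ where $\dot\varphi_{2k}=0$. Lemma 4.2(iii) gives $\|\dot\alpha\|\le c$.

Also $r_k|\dot U_k|\le e^2r_k|\dot\sigma_k|+\theta^2$ and $n\theta^4\le1$. Together with Lemma 4.2(i), this gives $\|\dot z\|\le c$.

Let $\widetilde F_n(p,y)$ be the closed convex hull of all values of $(\alpha,z)$ at times when a path is at $(p,y)$. As in the previous proof, $\widetilde F_n$ is $c$-admissible.

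If $y(t)\in Z$, then $\sigma_k\alpha_k/(Dr_k)\ge1-2U_k$ and $\chi_k(\gamma,z)\ge U_k(1-\varepsilon_k)$. Consequently, for $y\in Z$ and $(\alpha,z)\in\widetilde F_n(p,y)$,
$$\sum_k\frac{\varsigma_k(y)\,\alpha_k}{Dr_k}+2\chi(p,z)\ge\frac{3n}4. \tag{9}$$

*Step 2: the cost of a selection.* Let $D$ be so large that $Z$ lies within the range of $y$ in $V$. Let $(\alpha,z)$ be a continuous selection of $\widetilde F_n$ on $V$, whose oscillation at scale $t_n$ is everywhere at most $Lt_n$.

Mollify it in $p$ at radius $t_n$, and restrict $p$ to a fixed square $S$ in the interior of its range. Then $\|\nabla_pz\|\le cL$, and (9) remains true with $n/2$ on the right.

Two points of $Z$ that differ only in the $k$-th sign are at distance $r_k\ge t_n$. So the corresponding values of $\alpha_k$ differ by at most $2Lr_k$. The mean of $\varsigma_k\alpha_k$ over $Z$ is therefore at most $Lr_k$.

Averaging over $S\times Z$ and using Lemma 4.1, we obtain
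$$\frac n2\le\frac{nL}D+c\sqrt{nD}\,(L+|S|^{-1/2})\le cD^2(L+|S|^{-1/2}).$$
For large $n$ this gives $L\ge cD=cn^{1/3}$.

Finally, choose $n_i=D_i^3\to\infty$ with $2^i\psi(t_{n_i})=o(n_i^{1/3})$. Form the weighted product of the $\widetilde F_{n_i}$ as in the proof of Theorem 4.3. ∎

**Remark 4.5** (*Finite-dimensional spaces*). The space containing the values of $F_n$ has real dimension $N=2n\lceil\sqrt n\rceil$. By Lemma 4.1, every Lipschitz selection of $F_n$ on the unit square has $\int\|\nabla f\|\ge cN^{1/6}$ for large $n$. For $\widetilde F_n$ the dimension is $N=D^3+2D^4$, and every selection on $[-1,1]^3$ has Lipschitz constant at least $cN^{1/4}$ for large $D$. So a polynomial dependence on the dimension, as for the Steiner point, is unavoidable even with two or three parameters.

## 5 An application to "split" feasibility problems

**Theorem 5.1 (Implicit functions).** With reference to a family $(\mathrm{SFP}_p)$, let $(\bar p,\bar x)\in\operatorname{gph}\Sigma$. Suppose that:

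- (i) $C$ has the Aubin property at $(\bar p,\bar x)$;
- (ii) $Q$ has the Aubin property at $(\bar p,A(\bar p,\bar x))$;
- (iii) $p\mapsto A(p,\cdot)$ is Lipschitz near $\bar p$ in the operator norm;
- (iv) (DRC) holds near $(\bar p,\bar x)$.

Then $\Sigma$ has the Aubin property at $(\bar p,\bar x)$, say with constant $\kappa>0$. There is a cube $V$ centered at $\bar p$, of side $\ell$, with the following property. For every $q\in[1,\infty)$ there is a continuous $f:V\to\mathbb X$ such that
$$f(p)\in\Sigma(p),\qquad\|f(p)-\bar x\|\le2\kappa|p-\bar p|\qquad(p\in V),$$
and
$$\Big(\frac1{|V|}\int_V\operatorname{osc}_f(p,t)^q\,dp\Big)^{1/q}\le c_q\,\kappa\,t\,\Big(\log\frac{e\ell}t\Big)^{1/4}\qquad(0<t\le\ell/2).$$
The map $f$ also satisfies the almost everywhere estimate of Theorem 3.4(ii).

*Proof.* The hypotheses imply those of Theorem 2.2. Let $p,p'$ be near $\bar p$, and let $x\in\Sigma(p)$ be near $\bar x$. By (i)–(iii), the sum
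$$\operatorname{dist}(x;C(p'))+\operatorname{dist}(A(p',x);Q(p'))$$
is at most a constant times $|p-p'|$. The error bound then gives the Aubin property, as in [18].

The values of $\Sigma$ are closed and convex by $(a_1)$ and $(a_2)$. On a small cube $V$, Lemma 2.1 shows that
$$p\mapsto\Sigma(p)\cap\mathrm B[\bar x;2\kappa|p-\bar p|]$$
is $10\kappa$-admissible. Rescale $V$ to $I$ and apply Theorem 3.4. ∎

The construction of $f$ uses only the Aubin property of $\Sigma$. It therefore applies under any other sufficient condition for that property, such as the contingent derivative condition in [19].

**Remark 5.2** (*Sharpness under (DRC)*). The problem in Example 1.1 satisfies (i)–(iii). To check (iv), let $(x',s')$ be the projection of $(x,s)$ onto $C(p)$. Every $x^*\in N_C$ is normal to $C(p)$ at $(x',s')$. Hence $x^*=(\zeta,-\sigma)$ with $\|\zeta\|\le\sigma$, and equality holds when $s'>0$. The vector to be estimated is $(\zeta,y^*-\sigma)$.

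- If $s<0$, then $y^*=-1$, and the norm is at least $1$.
- If $s>0$, then $y^*=1$ and $s'>0$. The squared norm is $\sigma^2+(1-\sigma)^2\ge1/2$.
- If $s=0$ and $x\notin F(p)$, then $s'>0$ and $\|x^*\|=1$. Hence $\|\zeta\|=1/\sqrt2$.

So (DRC) holds everywhere with $\tau=1/\sqrt2$. Taking $F$ from Theorem 4.3 shows that the rate in Theorem 5.1 is optimal for every $m\ge2$. Taking $F$ from Theorem 4.4 shows that $q=\infty$ is impossible for $m\ge3$. In both cases $A$ and $Q$ do not depend on $p$.

## 6 Conclusions

With Lipschitz data and (DRC), a "split" feasibility problem in Hilbert space has implicit functions that miss Lipschitz continuity, in every finite mean, by the factor $(\log1/t)^{1/4}$. For two or more parameters this factor is optimal. The Aubin property of $\Sigma$ is also compatible with the absence of any selection that has a first-order approximation on a set of positive measure.

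Three points are not settled here. The exact uniform exponent is not determined; Theorems 4.3 and 4.4 give the lower bounds $1/4$ for $m=2$ and $1/3$ for $m\ge3$. The iterated logarithm in Theorem 3.4(ii) may be unnecessary. The powers of $N$ in Remark 4.5 are not claimed to be optimal.
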